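# Leave-one-out cross validation mistunes the refitted LASSO: exact fluctuations and the optimal number of folds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-fold cross validation (CV) for least squares refitted on the LASSO support, and for every nontrivial blend of this estimator with LASSO. The design is i.i.d. Gaussian, and the number of observations is proportional to the dimension $N$. First, we prove a central limit theorem with an explicit, strictly positive variance, valid from $K=N^{\varepsilon}$ up to leave-one-out (LOO). The CV error fluctuates on the scale $K^{1/4}N^{-1/2}$. Thus LOO estimates the risk only to order $N^{-1/4}$, the usual error bars have vanishing coverage, and the best number of folds for risk estimation is generically of order $N^{2/5}$. Second, we determine the extremes of this noise along the regularization path. They force the penalty chosen by LOO to have regret $N^{-1/4+o(1)}$, whereas $N^{2/5}$ folds give regret at most $N^{-2/5+o(1)}$. Finally, we give an extrapolated hold-out criterion whose error is nearly $N^{-1/2}$.

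## 1 Introduction

Most statistical methods contain a parameter that the data must set, and cross validation (CV) is the usual way of setting it. CV has a parameter of its own, the number $K$ of folds. A large $K$ keeps the training sets close to the full sample, which argues for leave-one-out (LOO). Yet Breiman and Spector [2] found in simulations of subset selection that a few folds choose better models than LOO. Breiman [3] attributed this to the instability of variable selection.

A widely used form of variable selection is to run LASSO and refit the selected variables by least squares, fully or partially [4, 5, 6]. Obuchi and Kabashima [1] studied the LOO errors of both LASSO and its refit. They found the refit error to be the better guide to the penalty at weak noise. However, their fast approximation fails for it, because some variables enter or leave the model when one observation is removed. On real data the exact curve was too rugged to be used. They asked how this behavior can be controlled, and suggested trying a moderate number of folds.

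Much has since been proved for stable estimators. Approximate LOO is consistent for nonsmooth convex penalties [7, 8], and CV is asymptotically normal at the parametric rate under stability conditions [9]. For smooth strongly convex problems in the proportional regime, the mean squared error of CV is at most $K^{-2}+N^{-1}$ up to logarithms [10], so more folds do not harm the rate.

Two recent works show that more folds can do harm. Nachum, Urbanke and Weinberger [11] obtain mean squared error of order $\sqrt K/M$, for sample size $M$, for the majority vote on fair coin flips. Pintelas [12] obtains a variance inflation of order $K^{1/3}$ for unpenalized quantile regression, with $M\to\infty$ taken before $K\to\infty$, and states the LOO case as a conjecture. Neither treats variable selection or tuning. For the refitted LASSO, the contribution of selection to the degrees of freedom is known [13, 14], but this is a statement about expectations.

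We determine how the CV error of the refit fluctuates and what the fluctuation costs. LOO turns out to be polynomially worse than a suitable $K$-fold CV, both for estimating the risk and for choosing the penalty. No exceptional distribution is needed: the anomalous fluctuation is present for every sampling ratio, noise level, penalty and nonzero sub-Gaussian signal law.

Section 2 fixes the model and Section 3 states the results. Section 4 analyzes the variables that change status, and Section 5 deduces the theorems. Estimates for a single fit are proved in the Appendix.

## 2 Problem setting

### 2.1 LASSO and refitting

Fix $\alpha,\sigma>0$ and let $M=\alpha N+O(\sqrt N)$. We observe
$$y=A\hat x+\xi\in\mathbb R^M .$$
The entries of $A\in\mathbb R^{M\times N}$, $\xi$ and $\hat x$ are independent. Those of $A$ are $\mathcal N(0,1/N)$ and those of $\xi$ are $\mathcal N(0,\sigma^2)$. Those of $\hat x$ are copies of a sub-Gaussian variable $\hat X$ with $\mathbb P(\hat X\ne0)>0$. This includes the Bernoulli–Gaussian model of [1].

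Let $x^{(1)}(\lambda)$ minimize $\frac12|y-Ax|^2+\lambda|x|_1$, and let $x^{(2)}(\lambda)$ be the least squares fit on its support. Almost surely both are unique for all $\lambda>0$. We fix $\gamma\in(0,1]$ and study
$$\tilde x(\lambda)=(1-\gamma)x^{(1)}(\lambda)+\gamma x^{(2)}(\lambda).$$
This is the relaxed LASSO of [6], and $\gamma=1$ is the full refit.

### 2.2 Cross validation and its quality

The prediction risk of a vector $x$ is $R(x)=\frac12(\sigma^2+|x-\hat x|^2/N)$. Split the sample into $K$ folds $(B_k,y_k)$ of equal size $m=M/K$, and let $\tilde x^{\setminus k}$ be fitted without fold $k$. Define
$$\mathrm{CV}_K(\lambda)=\frac1{2M}\sum_{k}|y_k-B_k\tilde x^{\setminus k}(\lambda)|^2,\qquad Z_K(\lambda)=\mathrm{CV}_K(\lambda)-\frac1K\sum_kR(\tilde x^{\setminus k}(\lambda)).$$
For $K=M$ and $\gamma=1$, $\mathrm{CV}_K$ is the error $\epsilon^{(2)}_{\rm LOO}$ of [1].

Fix a compact interval $\mathcal I\subset(0,\infty)$. The regret of a choice $\hat\lambda\in\mathcal I$ is
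$$\mathrm{Reg}(\hat\lambda)=R(\tilde x(\hat\lambda))-\inf_{\lambda\in\mathcal I}R(\tilde x(\lambda)).$$
Two scales appear throughout:
$$\delta=K^{-1/2},\qquad \omega=(N\delta)^{-1/2}=K^{1/4}N^{-1/2}.$$

### 2.3 Conventions

We write $|\cdot|$ for Euclidean norm, cardinality or length, and $\|\cdot\|$ for operator norm. The density of $\mathcal N(0,\nu^2)$ is $\varphi_\nu$. The letters $c,C,\varepsilon$ denote positive constants.

An event holds *with high probability* (w.h.p.) if it fails with probability at most $e^{-c\log^2N}$ for large $N$. We write $X=\tilde O(b)$ if $|X|\le b\log^CN$ w.h.p. Polynomially many such bounds with common constants hold simultaneously. We use freely the Bernstein and Hanson–Wright inequalities, Gaussian concentration, and the standard bounds on singular values of Gaussian matrices [18].

## 3 Analytic formulas and main results

### 3.1 Equations of state

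Let $g,g'$ be standard normal, with $g,g',\hat X$ independent. Given $\Gamma,\nu>0$, put
$$H=\Gamma\hat X+\nu g,\quad X=\frac{\operatorname{sgn}(H)(|H|-\lambda)_+}{\Gamma},\quad U=H-\Gamma X,\quad W=\hat X-X. \tag{1}$$
Let $\iota=1\{|H|>\lambda\}$, $\rho=\mathbb E\iota$ and $\tau^2=\sigma^2+\mathbb EW^2$. For each sampling ratio $a>0$ and each $\lambda>0$, the equations
$$a\nu^2/\Gamma^2=\tau^2,\qquad \Gamma=a-\rho \tag{2}$$
have a unique solution $(\Gamma,\nu)\in(0,\infty)^2$. They are the LASSO state equations of [15, 16], rescaled. At this solution define
$$p=\mathbb E[\iota WU],\quad D=\tau^2-\mathbb E[\iota W^2],\quad b=\frac pD,\quad \beta=\Big(1+\frac{\lambda^2\rho+bp}{\Gamma\nu^2}\Big)^{-1}\in(0,1),$$
$$\Psi=\beta(U+bW)+\nu\sqrt{\beta(1-\beta)}\,g'.$$
The limiting risk is
$$\mathcal R(a,\lambda)=\tfrac12\big(\sigma^2+\mathbb E(W-\gamma\iota\Psi/\Gamma)^2\big).$$
For $\gamma=1$, this limit was computed by the replica method in [1]. The variance constant is
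$$V_m=\frac{\gamma^2\tau^3(1-\gamma\beta b/\Gamma)^2\,\Omega\,\Theta_m}{\sqrt{2\pi}\,\Gamma^{5/2}}, \tag{3}$$
evaluated at $a=\alpha$, where
$$\Omega=\sum_{s=\pm1}\mathbb E\Big[\varphi_\nu(\lambda-s\Gamma\hat X)\big\{\beta^2(\lambda+sb\hat X)^2+\beta(1-\beta)\nu^2\big\}\Big],\qquad \Theta_m=\mathbb E\frac{\chi\chi'}{\sqrt{\chi+\chi'}} .$$
Here $\chi,\chi'$ are independent $\chi^2_m/m$ variables. We have $\Theta_1=3\sqrt\pi/(8\sqrt2)$ and $\Theta_m\to2^{-1/2}$.

Appendix A.1 shows that $\mathcal R$ is real analytic and that $V_m$ is bounded away from $0$ and $\infty$, uniformly in $m$. It also shows that, for each $\lambda$, the derivative $\partial_a\mathcal R$ vanishes only on a discrete set of $a$.

### 3.2 Fluctuations, ruggedness, and regret

**Theorem 1 (fluctuations).**

(i) For every $K\ge2$, uniformly in $\lambda\in\mathcal I$,
$$R(\tilde x(\lambda))=\mathcal R(\alpha,\lambda)+\tilde O(N^{-1/2}),\qquad \mathrm{CV}_K(\lambda)=\mathcal R\big(\alpha-\tfrac\alpha K,\lambda\big)+Z_K(\lambda)+\tilde O(N^{-1/2}),$$
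and $Z_K(\lambda)=\tilde O(\sqrt{K/N})$.

(ii) If $N^\varepsilon\le K\le M$, then $\sup_{\mathcal I}|Z_K|=\tilde O(\omega)$, and for each fixed $\lambda$,
$$\frac{N^{1/2}}{K^{1/4}}\,\frac{Z_K(\lambda)}{\sqrt{V_m(\lambda)}}\ \Longrightarrow\ \mathcal N(0,1).$$

Thus the bias of CV is $-\alpha\,\partial_a\mathcal R/K+O(K^{-2})$, while its noise grows as $K^{1/4}$. LOO has an asymptotically normal error of exact order $N^{-1/4}$. If $\partial_a\mathcal R(\alpha,\lambda)\ne0$, the smallest order of error among sequences $K\to\infty$ is $N^{-2/5}$, and it is attained exactly when $K\asymp N^{2/5}$.

The usual standard error of CV is $\tilde O(N^{-1/2})=o(\omega)$. The resulting confidence interval for the risk therefore has coverage tending to zero whenever $K\ge N^\varepsilon$.

**Theorem 2 (ruggedness).** Let $\mathcal I_N\subset\mathcal I$ be intervals containing a fixed point $\lambda_0$, with lengths $h$ satisfying $N^\varepsilon\delta\le h\le N^{-\varepsilon}$. Then
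$$\inf_{\mathcal I_N}Z_K=-(1+o_P(1))\,\omega\sqrt{2V_m(\lambda_0)\log(h/\delta)} .$$
The supremum obeys the same formula with the opposite sign.

The extremes are thus those of $h/\delta$ independent Gaussian variables.

**Theorem 3 (regret).** Let $K=N^{\kappa+o(1)}$ with $0<\kappa\le1$. Let $\hat\lambda\in\mathcal I$ be any choice with $\mathrm{CV}_K(\hat\lambda)\le\inf_{\mathcal I}\mathrm{CV}_K+\omega$. Then
$$\mathrm{Reg}(\hat\lambda)=\tilde O(K^{-1}+\omega).$$
Suppose also that $\mathcal R(\alpha,\cdot)$ is not constant. If $\kappa>2/3$, or if $\kappa>2/5$ and no endpoint of $\mathcal I$ minimizes $\mathcal R(\alpha,\cdot)$, then
$$\mathrm{Reg}(\hat\lambda)=N^{-(2-\kappa)/4+o_P(1)}.$$

In particular, LOO has regret $N^{-1/4+o_P(1)}$, whereas $K\asymp N^{2/5}$ gives $\tilde O(N^{-2/5})$. The tolerance $\omega$ covers the one-standard-error rule, so that rule does not repair LOO. The loss is nevertheless avoidable.

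**Proposition 4.** For every $\theta>0$ there is a criterion, computed from $O(\log^2N)$ fits and their hold-out errors, that equals $R(\tilde x(\lambda))+\tilde O(N^{-1/2+\theta})$ uniformly on $\mathcal I$. Its minimizer has regret $\tilde O(N^{-1/2+\theta})$.

### 3.3 Outline of the analysis

Adding a fold moves each effective field by about $\delta$. About $N\delta$ variables then cross the threshold, and each makes a jump of order one in the refit. For LOO this is the heuristic count in [1]. These variables make an order-one contribution to the CV error, and its relative fluctuation is $(N\delta)^{-1/2}=\omega$.

The difficulty is that the $K$ training sets are strongly dependent. We show that $Z_K$ is determined, to leading order, by the interaction among only $\log^CN$ folds. After these folds are removed, their interaction becomes a conditionally independent sum over the near-threshold variables. Separated penalties use almost disjoint variables, which gives the extremes.

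## 4 Cavity analysis of the unstable variables

### 4.1 A single fit

In this section $(A,y)$ is a *base sample* with $aN$ rows. The constants of Section 3.1 are evaluated at $(a,\lambda)$. All estimates are uniform for $(a,\lambda,\sigma)$ in compact subsets of $(0,\infty)^3$.

Write $x=x^{(1)}$. Let $S$ be its support and $P$ the coordinate projection onto $S$. Put
$$r=y-Ax,\quad r^{(2)}=y-Ax^{(2)},\quad u=A^Tr,\quad w=\hat x-x,\quad \tilde w=\hat x-\tilde x,$$
$$H=\Gamma x+u,\quad s_j=\operatorname{sgn}H_j,\quad d_j=|H_j|-\lambda,\quad z=\Gamma x^{(2)}+A^Tr^{(2)}.$$
The optimality conditions give $S=\{j:d_j>0\}$, $\Gamma x=P(H-\lambda s)$ and $\Gamma x^{(2)}=Pz$. Let $\Pi$ project onto $\operatorname{span}(w,\tilde w)$.

Set $Q=A^TA$, $G=Q_{SS}$, $L=Q/\Gamma-I$, and
$$T=(I+LP)^{-1}=\begin{pmatrix}\Gamma G^{-1}&0\\-Q_{S^cS}G^{-1}&I\end{pmatrix},\qquad E=TL .$$
We extend $G^{-1}$ by zero when convenient. The matrix $E$ is symmetric and $I-PE=T^T$. Hence, for any vectors $\eta,\pi,g,n$,
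$$\eta+L\pi=g,\quad \pi=P\eta+n\qquad\Longrightarrow\qquad \eta=Tg-En,\quad \pi=PTg+T^Tn. \tag{4}$$
Since $A^Ty=(I+LP)z=H+LP(H-\lambda s)$, we also have $z=H-\lambda EPs$.

**Proposition 5.** The following hold w.h.p.

(a) Up to errors $\tilde O(N^{-1/2})$,
$$\sigma^2+\frac{|w|^2}N=\tau^2,\quad \sigma^2+\frac{w\cdot\tilde w}N=\tau^2\Big(1-\frac{\gamma\beta b}\Gamma\Big),\quad R(\tilde x)=\mathcal R(a,\lambda),$$
$$\frac{|r|^2}N=\nu^2,\quad \frac{|r^{(2)}|^2}N=\beta\nu^2,\quad \frac{\operatorname{tr}G^{-1}}N=\frac\rho\Gamma .$$

(b) We have $\|A\|,\|T\|\le C$ and $|H|_\infty,|z|_\infty=\tilde O(1)$. Every row of $T\Pi$ has norm $\tilde O(N^{-1/2})$. For all $\Delta\in\mathbb R^N$,
$$|\Delta|\le C|A\Delta|+CN^{-1/2}\sum_{j:\,d_j\le-c}|\Delta_j|. \tag{5}$$

(c) Simultaneously for all index sets $F$,
$$\|E_{FF}\|+\|(TT^T)_{FF}-(a/\Gamma)I\|=\tilde O(\sqrt{|F|/N}).$$

(d) Simultaneously for all intervals $\mathcal U$, $\#\{j:d_j\in\mathcal U\}=\tilde O(N|\mathcal U|+1)$. If $\mathcal U\subset[-t,t]$ with $1/N\le t\le1$, then
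$$\sum_jz_j^2\,1\{d_j\in\mathcal U\}=N\Omega|\mathcal U|+\tilde O(Nt^2+\sqrt{Nt}).$$

The proof is in the Appendix. Below, (a)–(d) refer to this proposition.

### 4.2 Adding observations or changing the penalty

Let $1/N\le t\le N^{-\varepsilon}$. Add $m'\le Nt^2$ independent observations $(B,y_B)$, and use a penalty $\lambda'$ with $|\lambda'-\lambda|\le t$. Primes denote the new fit, with $H',z'$ defined using the same $\Gamma$. Put
$$e=y_B-Bx,\qquad F=\{j:\operatorname{sgn}x_j'\ne\operatorname{sgn}x_j\},\qquad J=\{j:|d_j|\le\ell t\},$$
where $\ell$ is any sufficiently large power of $\log N$.

**Lemma 6.** We have $|F|=\tilde O(Nt)$, $|F\setminus J|=\tilde O(Nt^2)$, $|x'-x|=\tilde O(t\sqrt N)$, and
$$\tilde x'-\tilde x=\frac\gamma\Gamma T^T(P'-P)z+\tilde O(t\sqrt N)=\tilde O(\sqrt{Nt}). \tag{6}$$
If $\lambda'=\lambda$, then
$$\big(H'-H-\tfrac\Gamma aTB^Te\big)_J=\tilde O(t^2\sqrt N). \tag{7}$$
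If $m'=0$, the bounds hold simultaneously in $\lambda'$, and
$$x'-x=-\frac{\lambda'-\lambda}\lambda(x^{(2)}-x)+\tilde O(t^{3/2}\sqrt N),\qquad x^{(2)\prime}-x^{(2)}=\frac{T^Tn_2}\Gamma, \tag{8}$$
where $|n_2|_1=\tilde O(Nt)$.

*Proof.* **Step 1: a Euclidean bound.** The enlarged sample is invariant in law under rotations of the observation space. Its two residual vectors therefore have uniformly distributed directions, and their norms are $O(\sqrt N)$. Their parts $r_B,r_B^{(2)}$ on the new rows are thus $\tilde O(t\sqrt N)$.

Put $\Delta=x'-x$, $g=B^Tr_B$ and $\bar u=(\lambda'/\lambda)u$. Since $u'=u-Q\Delta+g$,
$$|A\Delta|^2+\sum_j(u'_j-\bar u_j)\Delta_j=(g+u-\bar u)\cdot\Delta\le\tilde O(t\sqrt N)|\Delta| .$$
Each summand is nonnegative by monotonicity of the subdifferential. When $d_j\le-c$, it is at least a constant times $|\Delta_j|$. Now (5) gives $|\Delta|^2\le\tilde O(t\sqrt N)|\Delta|+\tilde O(t^2)|\Delta|^2$. Hence $\Delta$ and $\eta=H'-H$ are both $\tilde O(t\sqrt N)$.

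For $j\in F$ we have $|d_j|\le|\eta_j|+t$. Separating the cases $|\eta_j|\le t^{2/3}$ and $|\eta_j|>t^{2/3}$, and using (d), gives $|F|=\tilde O(Nt^{2/3})$.

**Step 2: linear response.** Define $n$ by $\Gamma\Delta=P\eta-(\lambda'-\lambda)Ps+n$. It is supported on $F$, and $|n_j|\le2(|\eta_j|+t)$. Since $\eta+L\Gamma\Delta=g$, (4) gives
$$\eta=Tg+(\lambda'-\lambda)EPs-En,\qquad \Delta=G^{-1}g-(\lambda'-\lambda)G^{-1}s+T^Tn/\Gamma. \tag{9}$$
Because $B$ is independent of the base,
$$BG^{-1}B^T=(\rho/\Gamma)I+\tilde O(t),\qquad |e|+|BG^{-1}s|=\tilde O(t\sqrt N).$$
Insert (9) into $r_B=e-B\Delta$ and use $1+\rho/\Gamma=a/\Gamma$. This yields
$$r_B=(\Gamma/a)e+e',\qquad |e'|=\tilde O(t^2\sqrt N+|n|).$$
Thus $\eta=\eta^0+\eta^1$, where
$$\eta^0=(\Gamma/a)TB^Te+(\lambda'-\lambda)EPs,\qquad \eta^1=TB^Te'-En .$$
Each coordinate of $TB^Te$ is a sum of $m'$ independent products of Gaussians, with total mean $m'(Tw)_j/N$. By (b) and $\lambda EPs=H-z$, we get $|\eta^0|_\infty=\tilde O(t)$.

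A union bound gives $\|(TB^T)_{F',\cdot}\|=\tilde O(\sqrt{|F'|/N}+t)$ for all sets $F'$. With (c), this shows that for all $F'\supset F$,
$$|\eta^1_{F'}|=\tilde O\big(\sqrt{|F'|/N}+t\big)\,\big(t^2\sqrt N+|n|\big). \tag{10}$$

**Step 3: the number of changes.** For $F'=F$, the first factor in (10) is $\tilde O(t^{1/3})$. Since $|n|\le\tilde O(t\sqrt{|F|})+2|\eta^1_F|$, we obtain
$$|n|=\tilde O(t\sqrt{|F|}+t^2\sqrt N),\qquad |\eta^1_F|=\tilde O(t^{4/3}\sqrt{|F|}+t^2\sqrt N).$$
On $F\setminus J$ we have $|\eta^1_j|\ge t$, so $|F\setminus J|\le|\eta_F^1|^2/t^2=\tilde O(t^{2/3}|F|+Nt^2)$. As $|J|=\tilde O(Nt)$, it follows that $|F|=\tilde O(Nt)$ and $|n|=\tilde O(t^{3/2}\sqrt N)$.

Applying (10) to $F\cup J$ now gives $|\eta^1_{F\cup J}|=\tilde O(t^2\sqrt N)$. This proves (7) and the bound on $F\setminus J$. The first part of (8) follows from (9), since $x^{(2)}-x=\lambda G^{-1}s$.

**Step 4: the refit.** Put $n_2=(P'-P)z'$ and $g_2=B^Tr^{(2)}_B$. By (4),
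$$z'-z=Tg_2-En_2,\qquad \Gamma(x^{(2)\prime}-x^{(2)})=PTg_2+T^Tn_2 .$$
Therefore
$$|n_2-(P'-P)z|\le|(z'-z)_F|\le\tilde O(t\sqrt N)+\tilde O(\sqrt t)|n_2| .$$
Since $|(P'-P)z|=\tilde O(\sqrt{Nt})$, we get $|n_2|=\tilde O(\sqrt{Nt})$, and the left side is $\tilde O(t\sqrt N)$. This gives (6) and the rest of (8). When $m'=0$, every step is deterministic on the event of Proposition 5. ∎

### 4.3 The interaction of a few folds

For a set $\mathcal B$ of folds and $k\in\mathcal B$, define the centered hold-out error
$$\zeta_k(\mathcal B)=\frac1{2m}|y_k-B_k\tilde x^{\setminus\mathcal B}|^2-R(\tilde x^{\setminus\mathcal B}).$$
Then $Z_K=K^{-1}\sum_k\zeta_k(\{k\})$.

We repeatedly use one consequence of Bernstein's inequality. Let $x,x'$ be within $O(\sqrt N)$ of $\hat x$ and independent of $m'$ test observations. Their centered hold-out errors $\zeta,\zeta'$ on those observations satisfy
$$\zeta=\tilde O(m'^{-1/2}),\qquad \zeta-\zeta'=\tilde O\big(|x-x'|/\sqrt{m'N}\big). \tag{11}$$

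Assume $K\ge N^\varepsilon$, and let $q=\lceil\log^{C_0}N\rceil$ with $C_0$ to be chosen. Exponents in $\tilde O$ may now depend on $C_0$. We write $\tilde O_*$ when they do not.

Let $|\mathcal B|\le4q$ and take the remaining folds as the base. Fix $\lambda_0\in\mathcal I$ and $\delta\le h\le N^{-c}$. Let $\Lambda\subset\mathcal I$ consist of at most $h/\delta$ points within distance $h$ of $\lambda_0$. For $\lambda\in\Lambda$, let $J(\lambda)=\{j:|d_j(\lambda)|\le\ell\delta\}$, with $\ell$ a large power of $\log N$. For $k\in\mathcal B$ put
$$e_k=y_k-B_kx(\lambda_0),\qquad \tilde e_k=y_k-B_k\tilde x(\lambda_0).$$
Let $\mathcal F$ be generated by these vectors, $\hat x$ and the base. In the next statement $\Gamma,\Omega,V_m$ are evaluated at $(\alpha,\lambda_0)$. They differ by $O(h)$ from their values at $(a,\lambda)$.

**Proposition 7.** On an enlarged probability space there are pairs $(f^k_j,\tilde f^k_j)$, indexed by $k\in\mathcal B$ and $j\in J^*=\bigcup_\Lambda J(\lambda)$, with the following properties. Given $\mathcal F$, they are independent centered Gaussian pairs with
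$$\operatorname{Var}f_j^k=v_k=\frac{\Gamma|e_k|^2}m,\qquad \operatorname{Cov}(f^k_j,\tilde f_j^k)=c_k=\frac{e_k\cdot\tilde e_k}m,\qquad \operatorname{Var}\tilde f^k_j=\frac{|\tilde e_k|^2}{\Gamma m}.$$
W.h.p., for all $k\in\mathcal B$ and $\lambda\in\Lambda$,
$$\frac{\zeta_k(\{k\})-\zeta_k(\mathcal B)}\omega=\Xi_k(\lambda)+O(N^{-c}), \tag{12}$$
where, with $z,d,s$ evaluated at $\lambda$,
$$\Xi_k(\lambda)=-\frac{\gamma\omega}\Gamma\sum_{j\in J(\lambda)}z_j\tilde f^k_j\Big(1\Big\{\frac{d_j}\delta+s_j\sum_{l\ne k}f_j^l>0\Big\}-1\{d_j>0\}\Big).$$
Let $\Xi_{\mathcal A}$ be the average of $\Xi_k$ over $\mathcal A\subset\mathcal B$. If $\mathcal A,\mathcal A'$ are equal or disjoint and have at least $q$ elements each, then
$$\operatorname{Cov}(\Xi_{\mathcal A}(\lambda),\Xi_{\mathcal A'}(\lambda)\mid\mathcal F)=V_m+\tilde O_*(q^{-1/2}). \tag{13}$$

*Proof.* **Construction.** Let $T_0,E_0,P_0,\Pi$ refer to $\lambda_0$. The matrix
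$$O=\big[(T_0T_0^T)_{J^*J^*}\big]^{-1/2}(T_0)_{J^*,\cdot}$$
has orthonormal rows. Fix $\lambda\in\Lambda$ and write $J=J(\lambda)$.

Changing $\Gamma$ by $O(h)$ changes $T$ by $O(h)$. With a common $\Gamma$, we have $T-T_0=-E_0(P-P_0)T$. By Lemma 6, $P-P_0$ is supported on $\tilde O(Nh)$ coordinates, and $|J^*|=\tilde O(Nh)$ by (d). Hence (b) and (c) give
$$\|T_{J,\cdot}-\sqrt{\alpha/\Gamma}\,O_{J,\cdot}\|+\|O\Pi\|=\tilde O(h^{1/2}). \tag{14}$$

Take independent copies $B_k'$ of $B_k$ and put $B_k^\circ=B_k(I-\Pi)+B_k'\Pi$. The vectors $e_k,\tilde e_k$ depend on $B_k$ only through $B_k\Pi$. So the $B_k^\circ$ have i.i.d. $\mathcal N(0,1/N)$ entries and are independent of $\mathcal F$. The vectors
$$f^k=\sqrt{\Gamma N/m}\;OB_k^{\circ T}e_k,\qquad \tilde f^k=\sqrt{N/(\Gamma m)}\;OB_k^{\circ T}\tilde e_k$$
have the stated law.

**The new support.** Add the folds $\mathcal B\setminus\{k\}$ to the base and apply Lemma 6 with $t=\sqrt{4qm/N}=\tilde O(\delta)$. For a matrix $Y$ with $|J|$ rows, determined by the base, $\|YB_l^T\|=\tilde O(\delta^{1/2}\|Y\|)$. The same holds for $B_l'$. Also $|e_l|=\tilde O(\delta\sqrt N)$, and replacing $\lambda_0$ by $\lambda$ changes $e_l$ by $\tilde O(h\delta\sqrt N)$. Thus (7) and (14) give
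$$\Big(H'-H-\delta\sum_{l\ne k}f^l\Big)_J=\tilde O\big(h^{1/2}\delta\sqrt{N\delta}\big).$$
At most $\tilde O(N\delta h^{1/3})$ coordinates of this error exceed $\delta h^{1/3}$.

The number of $j\in J$ with $|d_j/\delta+s_j\sum_{l\ne k}f^l_j|\le h^{1/3}$ obeys the same bound. Indeed, given $\mathcal F$ it is a sum of independent indicators, and (d) bounds its mean. For every other $j\in J$, the first indicator in $\Xi_k$ equals $1\{j\in S'\}$.

Let $\bar n_j$ be $z_j$ times the difference of indicators in $\Xi_k$, with $\bar n=0$ outside $J$. By (6), (14) and $|F\setminus J|=\tilde O(N\delta^2)$,
$$\Delta:=\tilde x'-\tilde x=\bar\Delta+\tilde O(h^{1/6}\sqrt{N\delta}),\qquad \bar\Delta=\gamma\sqrt\alpha\,\Gamma^{-3/2}O^T\bar n .$$
Both $\Delta$ and $\bar\Delta$ are $\tilde O(\sqrt{N\delta})$. They are independent of $B_k,B_k'$ and the noise $\xi_k$ of fold $k$.

**The held-out fold.** Expanding the square,
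$$\zeta_k(\{k\})-\zeta_k(\mathcal B)=-\Big[\frac{(B_k\tilde w+\xi_k)\cdot B_k\Delta}m-\frac{\tilde w\cdot\Delta}N\Big]+\frac12\Big[\frac{|B_k\Delta|^2}m-\frac{|\Delta|^2}N\Big].$$
Note that $\sqrt{\delta/m}\asymp\omega$. By Bernstein's inequality the second bracket is $\tilde O(\delta^{1/2}\omega)$.

In the first bracket, replace $\tilde w(\lambda)$ by $\tilde w(\lambda_0)$ and $\Delta$ by $(I-\Pi)\bar\Delta$. These vectors move by $\tilde O(\sqrt{Nh})$ and $\tilde O(h^{1/6}\sqrt{N\delta})$ respectively, so the cost is $\tilde O(h^{1/6}\omega)$. The centering term then vanishes. Replacing $B_k(I-\Pi)\bar\Delta$ by $B^\circ_k\bar\Delta$ costs $\tilde O(h^{1/2}\omega)$ by (14). What remains is
$$-\tilde e_k\cdot B_k^\circ\bar\Delta/m=\omega\,\Xi_k\,(1+O(N^{-1/2})).$$
This proves (12).

**The covariance.** The conditional law of $(s_jf_j^k,s_j\tilde f_j^k)_k$ does not depend on $j$. For fixed values of these variables, a product of two differences of indicators is, up to sign, the indicator of an interval in $d_j/\delta$. This interval lies in $[-\ell,\ell]$ w.h.p. Hence (d) shows that, up to $O(N^{-c})$, $\operatorname{Cov}(\Xi_k,\Xi_l\mid\mathcal F)$ equals
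$$\frac{\gamma^2\Omega}{\Gamma^2}\int_{\mathbb R}\mathbb E\Big[\tilde f^k\tilde f^l\big(1\{y+\textstyle\sum_{i\ne k}f^i>0\}-1\{y>0\}\big)\big(1\{y+\sum_{i\ne l}f^i>0\}-1\{y>0\}\big)\,\Big|\,\mathcal F\Big]dy .$$
For $k\ne l$, condition on $\bar f=\sum_{i\ne k,l}f^i$. Gaussian integration by parts turns the integrand into $c_kc_l\varphi_{\sqrt{v_k}}(y+\bar f)\varphi_{\sqrt{v_l}}(y+\bar f)$. The expression is therefore
$$\frac{\gamma^2\Omega}{\Gamma^2}\,\frac{c_kc_l}{\sqrt{2\pi(v_k+v_l)}}. \tag{15}$$
For $k=l$, it is at most $C\operatorname{Var}(\tilde f^k)(\sum_iv_i)^{1/2}=\tilde O_*(\sqrt q)$.

Given the base and $\hat x$, the pairs $(e_k,\tilde e_k)$ are i.i.d. Gaussian. Regressing $\tilde e_k$ on $e_k$ and using (a) shows that (15) has mean $V_m+O(N^{-c})$. Moreover, (15) is $\tilde O_*(1)$, because $|c_k|/\sqrt{v_k}\le C|\tilde e_k|/\sqrt m$. After truncation, the bounded differences inequality gives (13). The diagonal terms contribute only $\tilde O_*(q^{-1/2})$. ∎

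## 5 From a few folds to the whole CV curve

### 5.1 Reduction to one block

For a set $\mathcal A$ of folds, let
$$Y(\mathcal A)=\frac1{|\mathcal A|}\sum_{k\in\mathcal A}\big[\zeta_k(\{k\})-\zeta_k(\mathcal A)\big].$$

**Lemma 8.** Let $K\ge N^\varepsilon$ and let $C_0$ be large. There is a fixed set $\mathcal A_1$, with $q\le|\mathcal A_1|\le2q$, such that for each $\lambda\in\mathcal I$, w.h.p.,
$$|Z_K-Y(\mathcal A_1)|\le\omega/\log N .$$

*Proof.* Suppose $\mathcal A\subset\mathcal B$, $|\mathcal B|\le4|\mathcal A|$ and $|\mathcal B|\le2K^{3/4}$. Both corresponding fits are independent of the observations in $\mathcal A$. Apply (6) with $t=\sqrt{m|\mathcal B|/N}$, and then (11) to these $m|\mathcal A|$ observations:
$$\frac1{|\mathcal A|}\sum_{k\in\mathcal A}\big[\zeta_k(\mathcal A)-\zeta_k(\mathcal B)\big]=\tilde O_*\big(\omega|\mathcal A|^{-1/4}\big). \tag{16}$$

Split the set of folds repeatedly into nearly equal halves, stopping at the depth $i$ with $q\le K/2^i<2q$. At each depth consider $K^{-1}\sum_{\mathcal A}\sum_{k\in\mathcal A}\zeta_k(\mathcal A)$, where $\mathcal A$ runs over the blocks at that depth.

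At the first depth with at least $K^{1/4}$ blocks, (11) bounds this quantity by $\tilde O_*(\omega K^{-1/8})$. Each later increment is bounded by (16), and these bounds form a geometric series. At the final depth the quantity is therefore $\tilde O_*(\omega q^{-1/4})$. Thus
$$Z_K=\sum_{\mathcal A}\frac{|\mathcal A|}KY(\mathcal A)+\tilde O_*(\omega q^{-1/4}),$$
where the sum runs over the final blocks.

It remains to show that the $Y(\mathcal A)$ nearly coincide. For two final blocks, apply Proposition 7 with $\mathcal B=\mathcal A\cup\mathcal A'$, $\lambda_0=\lambda$, $\Lambda=\{\lambda\}$ and $h=\delta$. By (12) and (16),
$$\big(Y(\mathcal A)-Y(\mathcal A')\big)/\omega=\Xi_{\mathcal A}-\Xi_{\mathcal A'}+\tilde O_*(q^{-1/4}).$$
By (13), $\Xi_{\mathcal A}-\Xi_{\mathcal A'}$ has conditional variance $\tilde O_*(q^{-1/2})$. It is a sum over $j$ of conditionally independent centered variables with sub-Gaussian norms $\tilde O(\omega)$. Bernstein's inequality bounds it by $\tilde O_*(q^{-1/4})$. Take $\mathcal A_1$ to be any final block, and choose $C_0$ large. ∎

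From now on we use Proposition 7 with $\mathcal B=\mathcal A_1$ and write $\Xi=\Xi_{\mathcal A_1}$. W.h.p., $Z_K/\omega=\Xi+o(1)$ uniformly on $\Lambda$.

Given $\mathcal F$, $\Xi(\lambda)$ is a sum of $\tilde O(\omega^{-2})$ independent centered terms with sub-Gaussian norms $\tilde O(\omega)$. Its variance is $V_m+o(1)$. A third-order Taylor expansion gives, w.h.p., for $|t|\le\log N$,
$$\log\mathbb E\big[e^{t\Xi(\lambda)}\mid\mathcal F\big]=\tfrac12t^2(V_m+o(1))+o(1). \tag{17}$$
By the Gärtner–Ellis theorem at speed $\log N$, for each fixed $y>0$,
$$\mathbb P\big(\pm\Xi(\lambda)>\sqrt{2yV_m\log N}\,\big|\,\mathcal F\big)=N^{-y+o(1)}. \tag{18}$$

### 5.2 Proof of Theorem 1

At a fixed $\lambda$, part (i) follows from (a), applied to each training set, and from (11). Lemma 8 and (17) give the central limit theorem and $Z_K=\tilde O(\omega)$.

These bounds hold simultaneously on a grid of mesh $1/N$. Between grid points use Lemma 6 with $m'=0$ and $t=1/N$. By (6), each risk changes by $\tilde O(N^{-1/2})$. For a held-out row $A_\mu$ we have $|TA_\mu|_\infty=\tilde O(N^{-1/2})$. By (8), each held-out residual then changes by $\tilde O(N^{-1/2})$. Hence the risks, $\mathrm{CV}_K$ and $Z_K$ vary by $\tilde O(N^{-1/2})$ within each cell. ∎

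### 5.3 Proof of Theorem 2

**Lemma 9.** For $\delta\le|\lambda-\lambda'|\le N^{-\varepsilon}$ and every $j$,
$$\mathbb P\big(j\in J(\lambda)\cap J(\lambda')\big)\le\frac{\delta^2\log^CN}{|\lambda-\lambda'|}.$$

*Proof.* Let $A_j$ be column $j$ of the base design. Let $r_\lambda(\cdot)$ be the LASSO residual, as a function of the response, when this column is deleted. It is a projection onto a convex set and is thus 1-Lipschitz. The full residual is $r_\lambda(y-A_jx_j)$. So $j\in J(\lambda)$ implies $A_j\cdot r_\lambda(y)=\pm\lambda+\tilde O(\delta)$.

Put $y^\circ=y-A_j\hat x_j$, and condition on $\hat x$, the noise and the other columns. The function
$$A_j\mapsto A_j\cdot\big[r_\lambda(y^\circ+A_j\hat x_j)-r_\lambda(y^\circ)\big]$$
is $\tilde O(1)$-Lipschitz on $\{|A_j|\le C\}$. By Gaussian concentration, it is within $\tilde O(N^{-1/2})=\tilde O(\delta)$ of a constant. Up to a negligible event, $j\in J(\lambda)\cap J(\lambda')$ therefore confines the Gaussian pair
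$$\big(A_j\cdot r_\lambda(y^\circ),\ A_j\cdot r_{\lambda'}(y^\circ)\big)$$
to four squares of side $\tilde O(\delta)$.

After multiplication by $\sqrt{N/(N-1)}$, the deleted-column problem with response $y^\circ$ is our model in dimension $N-1$. For that problem (8) gives
$$r_{\lambda'}-r_\lambda=\frac{\lambda'-\lambda}\lambda\,(r_\lambda-r_\lambda^{(2)})+\tilde O(|\lambda'-\lambda|^{3/2}\sqrt N).$$
The vector $r_\lambda^{(2)}$ is an orthogonal projection of $r_\lambda$. By (a), its squared distance from the line through $r_\lambda$ is $N(\beta(1-\beta)\nu^2+o(1))$. The covariance determinant of the Gaussian pair is thus at least $c|\lambda-\lambda'|^2$ w.h.p., which bounds its density as required. ∎

We now prove the theorem for the infimum; the supremum is treated identically. Passing to a subsequence, assume $h/\delta=N^{y_0+o(1)}$, where $y_0\ge\varepsilon$. Fix a small $\theta>0$.

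First take a grid in $\mathcal I_N$ of mesh $\delta N^{-\theta}$. By (6) and (11), at every point of the $1/N$-grid, $Z_K$ is within $\tilde O(\omega N^{-\theta/2})$ of its value at the nearest point of this coarser grid. Apply (18) at each coarse point separately, using continuity of $V_m$ in $\lambda$. A union bound shows that, with probability tending to one,
$$\inf_{\mathcal I_N}Z_K\ge-\omega\sqrt{2(y_0+2\theta)V_m\log N}.$$

For the reverse bound, let $\Lambda$ be a grid in $\mathcal I_N$ of mesh $\delta N^\theta$. Call $j\in J(\lambda)$ *shared* if it also lies in $J(\lambda')$ for another $\lambda'\in\Lambda$. By Lemma 9, the expected number of shared indices in $J(\lambda)$ is at most $N^{1-\theta}\delta\log^CN$. With probability tending to one, at least half of the points of $\Lambda$ thus have at most $N^{1-\theta/2}\delta$ shared indices. This collection of points is $\mathcal F$-measurable.

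At these points, delete the shared terms from $\Xi(\lambda)$. The deleted part has conditional variance $\tilde O(N^{-\theta/2})$ and is $o(1)$ w.h.p. The remaining sums still satisfy (17) and (18). They involve disjoint indices, so they are independent given $\mathcal F$, and there are $N^{y_0-\theta+o(1)}$ of them. With probability tending to one, some sum lies below $-\sqrt{2(y_0-2\theta)V_m\log N}$. Letting $\theta\downarrow0$ completes the proof. ∎

### 5.4 Proof of Theorem 3

By Theorem 1, uniformly on $\mathcal I$,
$$\mathrm{CV}_K=\mathcal R(\alpha,\cdot)+Z_K+O(K^{-1})+\tilde O(N^{-1/2}).$$
Together with $Z_K=\tilde O(\omega)$ and the uniform approximation of $R(\tilde x)$, this gives the upper bound. For $\kappa>2/5$, the last two terms are $O(\omega N^{-c})$.

A nonconstant analytic function has finitely many minimizers $\lambda_i$ on $\mathcal I$. Near each of them, $\mathcal R-\min\mathcal R\asymp|\lambda-\lambda_i|^{p_i}$, where $p_i\ge1$, and $p_i\ge2$ at interior points. Put $h_i=\omega^{1/p_i}$. The hypotheses give $\kappa>2/(2p_i+1)$, which means $h_i\ge\delta N^c$.

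For small $\theta>0$, compare the neighborhoods of $\lambda_i$ in $\mathcal I$ with radii $h_i$ and $h_iN^{-\theta}$. On both, $\mathcal R-\min\mathcal R=O(\omega)$. By Theorem 2, with probability tending to one, the infimum of $\mathrm{CV}_K$ on the larger neighborhood is lower than on the smaller by at least $c_\theta\,\omega\sqrt{\log N}$.

Hence $\hat\lambda$ lies in none of the smaller neighborhoods, and
$$\mathrm{Reg}(\hat\lambda)\ge c\,\omega N^{-\theta\max_ip_i}-\tilde O(N^{-1/2}).$$
Since $\theta$ is arbitrarily small and $\omega=N^{-(2-\kappa)/4+o(1)}$, the result follows. ∎

### 5.5 Proof of Proposition 4

We use Richardson extrapolation in the training size. Assume $\theta<1/2$, put $t=\lceil MN^{-\theta}\rceil/M$, and fix an integer $k\ge1/(2\theta)$. For $1\le i\le k$, let $\mathrm{HO}_i(\lambda)$ be half the mean squared hold-out error when $itM$ observations are held out. By (a), (11) and Taylor's theorem,
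$$\sum_{i=1}^k(-1)^{i-1}\binom ki\mathrm{HO}_i(\lambda)=\mathcal R(\alpha,\lambda)+O(t^k)+\tilde O((tN)^{-1/2}).$$
Evaluate the left side at $\lceil\log^2N\rceil$ Chebyshev points of $\mathcal I$, and take the interpolating polynomial as the criterion. The interpolation error for the analytic function $\mathcal R(\alpha,\cdot)$ is $O(e^{-c\log^2N})$. Errors at the nodes are amplified by the Lebesgue constant, which is $O(\log\log N)$. Theorem 1(i) finishes the proof. ∎

## 6 Conclusion

The rugged LOO curve of the refitted LASSO persists in large systems. Its noise has size $N^{-1/4}$, and its extremes are those of about $\sqrt N$ independent Gaussian variables per unit length of penalty. These extremes move the selected penalty away from the optimum. At a unique nondegenerate interior minimum of the risk, Theorem 3 shows that the distance is $N^{-1/8+o_P(1)}$. Fewer folds reduce the noise polynomially. This confirms Breiman's instability heuristic for this estimator and justifies the remedy suggested in [1].

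The proofs use an i.i.d. Gaussian design, and correlated designs remain open. The order $N^{2/5}$ is shown to be optimal for estimating the risk. The best number of folds for tuning may be smaller, and we have not determined it.

## Appendix A Estimates for a single fit

### A.1 The equations of state

Put $\varpi=\sum_{s=\pm1}\mathbb E\varphi_\nu(\lambda-s\Gamma\hat X)$ and $\varpi_1=\sum_{s=\pm1}\mathbb E[s\hat X\varphi_\nu(\lambda-s\Gamma\hat X)]\ge0$. Gaussian integration by parts gives
$$\mathbb E[\iota\operatorname{sgn}(H)g]=\nu\varpi,\qquad \mathbb E[\iota g^2]=\rho+\lambda\varpi-\Gamma\varpi_1 .$$
Using $\Gamma W=U-\nu g$ and (2), we obtain
$$\Gamma p=\lambda^2\rho-\lambda\nu^2\varpi,\qquad \Gamma D+p=\nu^2(1+\varpi_1). \tag{19}$$

Let $\mathcal D=D\Gamma\nu^2+D\lambda^2\rho+p^2$, which is positive since $D\ge\sigma^2$. Then $\beta b/\Gamma=p\nu^2/\mathcal D$, and (19) gives
$$\mathcal D-p\nu^2\ge(\nu^2-p)^2+D\lambda^2\rho>0 .$$
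Thus $\gamma\beta b/\Gamma<1$, and (3) is strictly positive.

Write (2) as $a\nu^2/\Gamma^2-\tau^2=0$ and $\Gamma-a+\rho=0$. In the variables $\log(\nu/\Gamma)$ and $\log(\lambda/\Gamma)$, the Jacobian at the solution is
$$\begin{pmatrix}2(\Gamma D+p)/\Gamma&-2p/\Gamma\\ \lambda\varpi-\Gamma\varpi_1&-\Gamma-\lambda\varpi\end{pmatrix}.$$
By (19), its determinant is $-2\mathcal D/\nu^2\ne0$. The expectations involved are Gaussian convolutions and hence analytic. By the implicit function theorem, the solution and $\mathcal R$ are analytic too.

Uniqueness and nondegeneracy also give a stability property. On a compact parameter set, a point that satisfies (2) up to an error $t$ lies within $Ct$ of the solution.

Finally, $\mathcal R>\sigma^2/2$ because of the term $g'$ in $\Psi$. As $a\to\infty$, the bounds $\Gamma\ge a-1$ and $|W|\le(\lambda+\nu|g|)/\Gamma$ give $\mathcal R\to\sigma^2/2$. So $\mathcal R(\cdot,\lambda)$ is not constant, and the zeros of $\partial_a\mathcal R$ are isolated.

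### A.2 Comparison with a product law

We need finer information than the state evolution limit of [15, 16]. We obtain it by changing variables through the optimality conditions, a device used for LASSO by Zhou [17]. Related conditioning, with a Jacobian weight, appears in [8].

In this appendix $M=aN$, $k=|S|$ and $\varrho=|r|$. Put
$$\hat\tau^2=\sigma^2+|w|^2/N,\qquad \mathcal C=I-\frac{ww^T}{N\hat\tau^2}.$$
A *reference law* has parameters $(\Gamma',\nu',\varrho)$. Under it, the triples $(\hat x_j,x_j,u_j)$ are i.i.d. copies of $(\hat X,X,U)$ from (1) with parameters $(\Gamma',\nu')$, and
$$Q=uu^T/\varrho^2+Q^\circ,\qquad Q^\circ=\mathcal C^{1/2}Z^TZ\,\mathcal C^{1/2}. \tag{20}$$
Here $Z$ is an independent $(M-1)\times N$ matrix with i.i.d. $\mathcal N(0,1/N)$ entries. Let $\mathbb Q$ denote the conditional law of $Q$ in (20).

**Lemma 10.** There is a constant $C_1$ with the following property. Suppose a statement about $(\hat x,x,u,\varrho,Q)$ holds w.h.p., uniformly over reference laws with $(\Gamma',\nu',\varrho/\sqrt N)$ within $N^{-1/2}\log^{C_1}N$ of $(\Gamma,\nu,\nu)$. Then it holds w.h.p. for LASSO.

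*Proof.* **Compactness.** W.h.p., $\|A\|\le C$ and $|y|,|\hat x|\le C\sqrt N$. By a union bound, for small $c_0$, every set of at most $c_0N$ columns has least singular value at least $c$ and spans a space at distance at least $c\sqrt N$ from $y$.

It follows that $c\sqrt N\le\varrho\le C\sqrt N$, where for $k>c_0N$ we use $\varrho\ge\lambda\sqrt k/\|A\|$. Also $|x|_1\le|y|^2/(2\lambda)$ and $|Ax|\le2|y|$. Outside its $c_0N$ largest entries, $x$ has norm at most $C|x|_1/\sqrt N$. The singular value bound then gives $|x|\le C\sqrt N$.

We may therefore restrict to the event that $|w|\le C\sqrt N$ and that
$$\hat\nu=\varrho/\sqrt N,\qquad \hat\Gamma=\sqrt a\,\hat\nu/\hat\tau$$
lie in a fixed compact subset of $(0,\infty)$.

**The density.** Condition on $\hat x$. For fixed $A$, support and signs, write $y=A_Sx_S+r$ with $A_S^Tr=\lambda s_S$. Then
$$dy=\det G\;\delta_0(A_S^Tr-\lambda s_S)\,dr\,dx_S ,$$
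where $\delta_0$ is the Dirac mass. The joint law of $(x_S,u_{S^c},r,A)$, on the region allowed by the optimality conditions, is thus
$$\varphi_\sigma^{\otimes M}(r-Aw)\,\det G\;\delta_0(A^Tr-u)\,\mathbb P(dA)\,dr\,dx_S\,du_{S^c}.$$
The map $(A,r)\mapsto A^Tr$ is a submersion for $r\neq0$, so we may integrate over $A$ first.

Rotate $r$ onto the first axis. The first row of $A$ is then $u^T/\varrho$. The noise density tilts the other rows to $\mathcal N(0,\mathcal C/N)$, with total mass $(2\pi\hat\tau^2)^{-(M-1)/2}$. We obtain
$$|\mathbb S^{M-1}|\,\varrho^{M-1}(2\pi\hat\tau^2)^{-\frac{M-1}2}\,\varphi_\sigma\Big(\varrho-\frac{u\cdot w}\varrho\Big)\prod_j\varphi_{\hat\nu}(u_j)\;\det G\;\mathbb Q(dQ)\,d\varrho\,dx_S\,du_{S^c}. \tag{21}$$

**Factorization.** The determinant of $Z_S^TZ_S$ is $N^{-k}$ times a product of independent $\chi^2_{M-i}$ variables, $1\le i\le k$. Its $L^2$ norm is at most $N^{-k}M!/(M-k)!$. After whitening by $\mathcal C_{SS}$, the rank-one term in (20) adds a bounded multiple of a principal minor of order $k-1$. Hence
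$$\|\det G\|_{L^2(\mathbb Q)}\le CN^{1-k}M!/(M-k)! .$$

Given $\hat x$, the density of $(x_S,u_{S^c})$ under a reference law is
$$\mathsf p_{\Gamma',\nu'}=\Gamma'^k\prod_j\varphi_{\nu'}(u_j-\Gamma'w_j).$$
The exponent in (21) is matched to it by the identity
$$\frac{|u|^2}{2\hat\nu^2}+\frac{(\varrho^2-u\cdot w)^2}{2\sigma^2\varrho^2}=\frac{|u-\hat\Gamma w|^2}{2\hat\nu^2}+N\hat\Gamma-\frac M2+\frac{(\varrho^2-u\cdot w-N\hat\Gamma\sigma^2)^2}{2\sigma^2\varrho^2}.$$
Drop the last term and use $\varrho/\hat\tau=N\hat\Gamma/\sqrt M$. By Stirling's formula, $|\mathbb S^{M-1}|(2\pi M/e)^{-M/2}M!\le N^C$. The Cauchy–Schwarz inequality now shows that any event $\mathcal E$ within our compact region satisfies
$$\mathbb P(\mathcal E\mid\hat x)\le N^C\sum_{S,s_S}\int\mathsf p_{\hat\Gamma,\hat\nu}\;\frac{(N\hat\Gamma)^{M-k}e^{-N\hat\Gamma}}{(M-k)!}\;\mathbb Q(\mathcal E)^{1/2}\,d\varrho\,dx_S\,du_{S^c}. \tag{22}$$

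**Localization.** Round $(\hat\Gamma,\hat\nu)$ to a grid point $(\Gamma',\nu')$ of mesh $N^{-2}$. This changes $\mathsf p$ by a bounded factor. There are polynomially many grid points, and we average (22) over $\hat x$.

Under the product law at a grid point, $k/N$ and $|w|^2/N$ are within $\tilde O(N^{-1/2})$ of their means. By definition, $a\hat\nu^2/\hat\Gamma^2=\sigma^2+|w|^2/N$. The Poisson probability in (22) is at most $e^{-\log^2N}$ unless $\hat\Gamma=a-k/N+\tilde O(N^{-1/2})$.

Thus only grid points that solve (2) up to $\tilde O(N^{-1/2})$ make a non-negligible contribution. By A.1, these lie within $\tilde O(N^{-1/2})$ of $(\Gamma,\nu)$. For them, bound the Poisson probability by one and apply Jensen's inequality to the square root. ∎

### A.3 Proof of Proposition 5

Put $v=x^{(2)}-x=G^{-1}u$. Then $z=\Gamma(x+v)+u-Qv$ and $|r^{(2)}|^2=\varrho^2-u\cdot v$. All the assertions are therefore statements about $(\hat x,x,u,\varrho,Q)$, and by Lemma 10 we may work under a reference law.

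The entries of $\hat x,x,u$ are then $\tilde O(1)$. Their empirical second moments on $S$ and $S^c$ equal the scalar expectations up to $\tilde O(N^{-1/2})$. Also $(M-k)/N=\Gamma+\tilde O(N^{-1/2})$ and $cI\preceq\mathcal C\preceq I$.

**Singular values.** For small $c$, the set $S_c=\{j:d_j>-c\}$ has at most $(a-\Gamma/2)N$ elements. By a union bound, for small $c'$, every principal submatrix of $Q^\circ$ on $S_c$ together with $c'N$ further indices has least eigenvalue bounded below.

Choose these further indices to carry the largest entries of $\Delta$ outside $S_c$. The rest of $\Delta$ has norm at most $CN^{-1/2}\sum_{j\notin S_c}|\Delta_j|$, which proves (5). This argument follows [15, 16]. It also gives $\|G^{-1}\|,\|T\|\le C$.

**The refit.** Put $\psi=z-\Gamma x$, so that $\psi_S=\Gamma v_S$ and $\psi_{S^c}=(u-Qv)_{S^c}$. We claim that
$$\psi_j=\beta(u_j+bw_j)+\nu\sqrt{\beta(1-\beta)}\,g_j'+\tilde O(N^{-1/2}), \tag{23}$$
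where $g'$ is standard Gaussian and independent of $(\hat x,x,u)$.

Let $\hat\beta=1-u\cdot v/\varrho^2$. Then $Q^\circ_{SS}v_S=\hat\beta u_S$. Moreover,
$$\mathcal C_{SS}^{-1}u_S=u_S+\hat bw_S,\qquad \hat b=\frac{w_S\cdot u_S}{N\hat\tau^2-|w_S|^2}=b+\tilde O(N^{-1/2}).$$
For a unit vector $e\in\mathbb R^S$, regressing $Z_Se$ on the orthogonal columns gives
$$(Z_S^TZ_S)^{-1}e\ \overset d=\ \frac N{\chi^2_{M-k}}\Big(e+\frac{g^\perp}{\sqrt{\chi^2_{M-k+1}}}\Big), \tag{24}$$
where $g^\perp$ is standard Gaussian on $e^\perp$. Apply this to $Q^\circ_{SS}\overset d=\mathcal C_{SS}^{1/2}Z_S^TZ_S\mathcal C_{SS}^{1/2}$. Up to $\tilde O(N^{-1/2})$,
$$\frac{1-\hat\beta}{\hat\beta}=\frac{u_S^T(Q_{SS}^\circ)^{-1}u_S}{\varrho^2}=\frac{\lambda^2\rho+bp}{\Gamma\nu^2}.$$
Thus $\hat\beta=\beta+\tilde O(N^{-1/2})$. Formula (24) also gives (23) on $S$, since its Gaussian part has variance $\beta^2(\lambda^2\rho+bp)/\Gamma=\beta(1-\beta)\nu^2$.

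Given the columns in $S$, the vector $(Q^\circ v)_{S^c}$ is Gaussian with mean
$$\mathcal C_{S^cS}\mathcal C_{SS}^{-1}\hat\beta u_S=-\hat\beta\hat b\,w_{S^c}.$$
Its covariance is $\hat\beta(1-\hat\beta)\varrho^2/N$ times the identity, up to a bounded rank-one correction along $w_{S^c}$. Since $\psi_{S^c}=\hat\beta u_{S^c}-(Q^\circ v)_{S^c}$, this gives (23) on $S^c$.

In both cases we discarded a Gaussian vector of norm $\tilde O(1)$ in
$$\mathcal V_0=\operatorname{span}\big(Pw,\ Pu,\ (I-P)w,\ (I-P)u\big).$$
The normalized Gram matrix of these four vectors is nondegenerate. Indeed, $W$ and $U$ are linearly independent on each of $\{\iota=1\}$ and $\{\iota=0\}$. Every unit vector of $\mathcal V_0$ therefore has entries $\tilde O(N^{-1/2})$, which justifies the error in (23).

Now $\tilde w=w-\gamma P\psi/\Gamma$ and $\mathbb E[\iota W\Psi]=\beta b\tau^2$. So (23) gives (a), except for the trace, and gives $|z|_\infty=\tilde O(1)$.

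**Local counts.** The $d_j$ are i.i.d. with bounded density. Let $\Psi_j$ be the main term of (23), so that $z_j=\Psi_j+\tilde O(|d_j|+N^{-1/2})$. For $\mathcal U\subset[-t,t]$,
$$\mathbb E\big[\Psi_j^21\{d_j\in\mathcal U\}\big]=|\mathcal U|\big(\Omega+\tilde O(t+N^{-1/2})\big).$$
Bernstein's inequality for intervals with endpoints on a $1/N$-grid, followed by monotonicity, proves (d).

**Traces.** The matrix $Q-Z^TZ$ has rank at most three, and both Gram matrices have bounded inverses on $S$. Replacing $Q$ by $Z^TZ$ thus changes the traces of the diagonal blocks of $E$ and $TT^T$ by $O(1)$.

For $Z^TZ$, (24) shows that the diagonal entries of $G^{-1}$ and $G^{-2}$ are $1/\Gamma$ and $a/\Gamma^3$. Conditioning on $Z_S$ shows that the diagonal entries of
$$Q_{S^cS^c}-Q_{S^cS}G^{-1}Q_{SS^c}\qquad\text{and}\qquad Q_{S^cS}G^{-2}Q_{SS^c}$$
are $\Gamma$ and $\rho/\Gamma$. All these values hold up to $\tilde O(N^{-1/2})$. This completes (a). It also shows that, on both $S$ and $S^c$, the normalized traces of $E$ and $TT^T-(a/\Gamma)I$ are $\tilde O(N^{-1/2})$.

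**Rotational invariance.** Let $\mathcal V_1\subset\mathbb R^S$ and $\mathcal V_2\subset\mathbb R^{S^c}$ be the subspaces orthogonal to $\mathcal V_0$. The law $\mathbb Q$ is invariant under conjugation by $SO(\mathcal V_1)\times SO(\mathcal V_2)$, and $T,E,w,\tilde w$ transform equivariantly.

Apply $T$ to the Gram–Schmidt basis of $(w,\tilde w)$. The resulting vectors are bounded, and their components in $\mathcal V_1$ and $\mathcal V_2$ have uniform directions. Their entries are thus $\tilde O(N^{-1/2})$, which completes (b).

Let $Y$ be $E$ or $TT^T-(a/\Gamma)I$. We may conjugate $Y$ by an independent Haar element of the group. The group average of $Y$ is its compression to $\mathcal V_0$ plus a matrix of norm $\tilde O(N^{-1/2})$. The $F\times F$ block of that compression has norm $\tilde O(|F|/N)$.

For a fixed unit vector, the quadratic form is a $C$-Lipschitz function of the group element. By concentration on products of special orthogonal groups [19], it deviates from its mean by more than $t$ with probability at most $2e^{-cNt^2}$. A union bound over $1/4$-nets of the unit vectors with $|F|$ nonzero entries, of total size at most $(9N)^{|F|}$, proves (c). ∎
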